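# The Cost of Navigation on a Single Continuing Trajectory: A Sharp Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator supplies a sample of any state–action pair on demand. An agent on one trajectory has to travel there. We determine what this travel costs in any known communicating MDP. For a request on $k$ pairs, two linear programs bound the optimal expected collection time $T$ from below: a flow cost $\mathcal C$ and a Held–Karp value $\mathcal H$. We construct a polynomial-time controller that achieves
$$\sqrt T\le\sqrt{\mathcal C}+O(\log k)\sqrt{\mathcal H},$$
and prove that the factor $\log k$ is necessary at every request size. In particular, the travelling salesman problem in MDPs has an $O(\log^2k)$ approximation, and its Held–Karp gap is exactly $\Theta(\log^2k)$. The gap is constant for deterministic motion and $\Theta(\log k)$ for uncontrolled motion, so Matthews' cover-time bound fails in this form under control. The controller is a self-repelling process with an explicit invariant law. A local version needs no model and explores noisy permutation dynamics in $\widetilde O(SA\sqrt D)$ steps at any fixed noise level.

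**Keywords:** reinforcement learning, sample collection, cover time, Held–Karp relaxation

## 1 Introduction

Many learning algorithms first decide how many samples they need from each state–action pair and then obtain them. With a simulator, the second step is trivial. On a continuing trajectory it is a control problem, since each sample moves the agent to a random state.

Wang (2026) prices a request $q$ by $\mathcal C_P(q)$, the least mass of a balanced flow that dominates it. With this price, he shows that navigation does not raise the worst-case rate of policy identification at high accuracy. The price omits travel between separate parts of the flow and fluctuations around it. His analysis pays for these, together with learning the kernel, through a startup term of order at least $SAD$. This leaves a basic question. What does navigation cost in a given environment, and how can an agent attain that cost?

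With one sample requested per pair, this is a travelling salesman problem with random moves. Its two extremes are classical. For deterministic moves, the Held–Karp relaxation is accurate up to a constant (Svensson et al., 2020). Without control, it is accurate up to one logarithm (Matthews, 1988). Neither argument handles both features. Noise prevents the agent from following a fixed tour, and policies aimed at different targets cannot be run at the same time.

We find the exact order in the general case. For every kernel and request, the excess over the flow price is at most
$$O\!\left(\sqrt{\mathcal C\mathcal H}\,\log k+\mathcal H\log^2k\right),$$
and one family of trees attains both terms.

**Our approach.** A stationary policy can produce the right visit frequencies. Its visits may come in bursts, however, and the last quota to fill determines the collection time. We therefore prescribe the joint law of the deviations.

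Each requested state receives a virtual clock that runs only while the agent is there. We choose a density for the differences between these clocks. If the divergence of the control rates is minus the gradient of the log-density, that density is exactly invariant, whatever the transition noise. A density supported on a small cube then forces all clocks to advance together.

It remains to find a narrow density whose gradient is cheap to implement. A routing lemma supplies one of width $O(\log k)$ and cost $O(\mathcal H\log k)$.

**Related work.** Tarbouriech et al. (2021) introduced the collection problem for unknown MDPs. Al Marjani et al. (2021) track flow allocations asymptotically. For known MDPs, Nawaz and Ornik (2022) give an exponential-time algorithm and a heuristic for visiting a target set. Exact optimization is PSPACE-hard (Haslegrave et al., 2022).

Georgakopoulos et al. (2022) note that Matthews' argument does not apply to controlled walks. They, and Bukh and Dubroff (2026), bound cover times for particular steering models on undirected graphs. Rohwedder and Zenklusen (2026) maximize submodular rewards over a horizon $h$. They obtain a factor $O(\log h)$ in quasi-polynomial time and $O(h^\epsilon)$ in polynomial time.

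Our invariance principle comes from event-chain Monte Carlo (Bernard et al., 2009; Michel et al., 2014) and the true self-avoiding walk (Horváth et al., 2012). Here it must work with prescribed noisy actions, and the density is ours to design. The routing lemma is an MDP analogue of the path-packing theorem of Lovász and Cherkassky (Lovász, 1976). Its repeated use follows Frieze et al. (1982), with a subset selection as in Kyng et al. (2016). The lower bound adapts the tree walks of Aldous (1991) and an identity used by Dekking and Host (1991).

Sections 2 and 3 state the problem and results. Section 4 gives the controller, and Sections 5 and 6 outline the two bounds. The appendices complete the proofs.

## 2 Setting

The MDP has $S$ states, at most $A$ actions per state, and $K$ state–action pairs, called *rows*. Row $i$ has source $s_i$ and successor law $P_i$. The kernel is communicating with diameter $D$. Except in Theorem 4, it is rational and known.

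A *flow* is a vector $x\in\mathbb R_{\ge0}^K$. Its mass and divergence are
$$|x|=\sum_ix_i,\qquad \operatorname{div}x=\sum_ix_i(\delta_{s_i}-P_i).$$
It is *balanced* if $\operatorname{div}x=0$.

A *request* is a nonzero vector $q\in\mathbb N^K$, with support $I$ of size $k$. Fix a start state $o$. Let $T_P(q)$ be the least expected number of steps needed to execute every row $i$ at least $q_i$ times and return to $o$. All randomized, history-dependent strategies are allowed. Omitting the return changes the value by at most $D$.

Put $U=\{s_i:i\in I\}\setminus\{o\}$ and $W=U\cup\{o\}$. The two programs are
$$\mathcal C=\mathcal C_P(q)=\min\{|y|:\ \operatorname{div}y=0,\ y\ge q\},$$
$$\mathcal H=\min\left\{|y|:\ \begin{array}{l}y\ge0,\quad\operatorname{div}y=0,\quad y_i\ge1\ \ (i\in I),\\ 0\le x^u\le y,\quad \operatorname{div}x^u=\delta_u-\delta_o\ \ (u\in U)\end{array}\right\}.\tag{1}$$
The second is the MDP form of the Held–Karp relaxation. It asks that each target, considered alone, can be joined to $o$ within a common flow. It depends on $q$ only through $I$.

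## 3 Main Results

### 3.1 Upper Bound

**Theorem 1 (Cost of collection).** *For every communicating kernel and every request,*
$$\max\{\mathcal C,\mathcal H\}\ \le\ T_P(q)\ \le\ \left(\sqrt{\mathcal C}+46\ln(2k)\sqrt{\mathcal H}\right)^2.$$
*Algorithm 1 attains the upper bound. Its flows are computed in polynomial time, and each decision takes polynomially many operations on real numbers.*

Thus Algorithm 1 is within $O(\log^2(2k))$ of the best strategy on every instance. Its ratio tends to one when $\mathcal C/(\mathcal H\log^2(2k))$ grows. The factor involves no mixing time, support size or minimum probability. The same proof allows positive row costs in place of unit costs. To visit a set of states, add a waiting action at each and request it once.

### 3.2 Matching Rates

**Theorem 2 (Sharpness).** *For all integers $h,n\ge1$, there is a kernel with at most two actions per state and three successors per row, and a request of $n$ samples from each of $k=4^h$ rows, such that $n/2\le\mathcal C/\mathcal H\le n$ and*
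$$T_P(q)\ \ge\ \left(\sqrt{\mathcal C}+\tfrac1{120}\ln(2k)\sqrt{\mathcal H}\right)^2.$$

For unit requests, $\mathcal C\le\mathcal H$. The two theorems therefore show that the worst ratio $T_P(q)/\mathcal H$ over unit requests on at most $k$ rows is $\Theta(\log^2k)$. Large $n$ shows that the cross term $\sqrt{\mathcal C\mathcal H}\log k$ is also necessary.

### 3.3 Consequences for Learning

When only the rewards are unknown, $\mathcal H$ governs the startup cost of identification on each kernel.

**Corollary 3 (Policy identification).** *Suppose every state has at least two actions, and row $i$ yields independent $N(r_i,1)$ rewards, with $r\in\mathbb R^K$ unknown. Let $\mathcal H$ refer to all rows, and let $\delta\le1/4$. A learner must return a deterministic stationary policy whose gain is $\epsilon$-optimal from every state, with probability at least $1-\delta$. This is possible in*
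$$O\!\left(K\epsilon^{-2}\log(K/\delta)+\mathcal H\log^2K\right)$$
*expected steps. Every learner that is correct for all $r$ needs at least $\mathcal H/2-D$ expected steps for each $r$.*

Our controller also has a form that needs no kernel. In a *noisy permutation MDP*, each of the $A$ actions permutes the states. The chosen action is executed with probability $\gamma>0$. Otherwise a uniformly random action is executed. The agent observes the executed action and the new state. Let $R\le\min\{S,D\}$ be the largest effective resistance in the undirected transition graph.

**Theorem 4 (Exploration without a model).** *There is a rule that knows only $A$ and $\gamma$ and has the following property. In every communicating noisy permutation MDP with $S\ge2$, with probability at least $9/10$, it executes every action at every state within*
$$O\!\left(\frac{SA}{\gamma}\left(\sqrt{R\log(SA)}+\log(SA)\right)\right)$$
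*steps.*

### 3.4 Comparison with Prior Bounds

| Setting | Reference | Bound |
|---|---|---|
| Known, deterministic, one visit each | Svensson et al. (2020) | $O(\mathcal H)$ |
| Uncontrolled, one visit each | Matthews (1988) | $O(\mathcal H\log k)$ |
| Unknown kernel, any request | Tarbouriech et al. (2021) | $\widetilde O(D\sum_iq_i+D^{3/2}S^2A)$ |
| Unknown kernel, any request | Wang (2026) | $\widetilde O(\mathcal C+D\sum_i\min\{d_i,D\})$ |
| Known kernel, any request | Theorems 1 and 2 | $(\sqrt{\mathcal C}+O(\log k)\sqrt{\mathcal H})^2$, sharp |

Here $d_i$ is the support size of row $i$. The third and fourth bounds also pay for learning the kernel, so they solve a different problem. Their startup terms are at least $SAD$. By comparison, $\mathcal H\le k(2D+1)$, and $\mathcal H$ can be far smaller.

## 4 Algorithm

### 4.1 Sampling Allocation

**Example 1 (Same flow price, different travel).** Request one sample of a waiting action at each of $k$ states, so that $\mathcal C=k$. If these states lie on a directed cycle of length $2k+1$, then $T_P(q)=\mathcal H=3k+1$. If they are the leaves of a star whose moves succeed with probability $1/k$, then $T_P(q)=\mathcal H=k(2k+1)$. For $k\ge2$, both environments have diameter $2k$.

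Let $y^q$ attain $\mathcal C$, and let $y$ and $(x^u)$ attain $\mathcal H$. The flows $x^u$ fit inside $y$ one at a time. The next lemma replaces them by flows that fit together inside a small multiple of $y$.

**Lemma 5 (Routing).** *One can compute an integer $L\le1+5.5\ln k$, flows $f^u$, and probability vectors $\nu_u$ on $W$, for $u\in U$, with*
$$\operatorname{div}f^u=\delta_u-\nu_u,\qquad \sum_{u\in U}f^u\le2Ly.$$
*For the chain with transition laws $\nu_u$, absorbed at $o$, let $G(u,v)$ be the expected number of visits to $v\in U$ from $u$. Then $G(u,v)\le4$ and $\sum_vG(u,v)\le4L$.*

### 4.2 Exploration and Collection

A *clock controller* stores a real number $\ell(u)$ for each $u\in W$. Its *offsets* are $\xi(u)=\ell(u)-\ell(o)$. We view $\xi$ as a point of $\mathbb R^U$, with $\xi(o)=0$. Given a flow $z(\xi)$ for each offset vector, it acts as follows.

- At a state $u\in W$, it advances $\ell(u)$ at unit speed. Each row $i$ at $u$ has hazard rate $z_i(\xi)$, and the first row to fire is executed.
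- At any other state, it executes a row of that state with probability proportional to $z_i(\xi)$.

Advancing a clock is an internal computation and uses no interaction.

Set $b=64\ln(2k)$, $\Delta_u(\xi)=\xi(u)-\nu_u\xi$, and
$$p_0(\xi)\propto\exp\Big(-\sum_{u\in U}|\Delta_u(\xi)|\Big),\qquad p(\xi)=\frac{p_0(\xi)\,(b-\|\xi\|_\infty)_+}{Z},\tag{2}$$
where both are probability densities. Let $v\in U$ maximize $|\xi(v)|$. Put $x^*(\xi)=x^v$ if $\xi(v)\ge0$, and $x^*(\xi)=y-x^v$ otherwise. For a parameter $t>0$, the rates are
$$z(\xi)=\frac{y^q}{t}+y+\Big(2Ly+\sum_{u\in U}\operatorname{sgn}(\Delta_u(\xi))f^u\Big)+\frac{x^*(\xi)}{b-\|\xi\|_\infty}.\tag{3}$$
All four terms are nonnegative. The first two collect samples. The third pushes the agent away from clocks that are ahead. The fourth keeps the offsets inside the cube. If $U$ is empty, the last two terms are absent.

### 4.3 Stopping Rule

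The controller runs until the clock of $o$ reaches a preset value. It is then at $o$, and it fetches any missing samples individually.

> **Algorithm 1: Collection with clocks**
>
> 1. Solve the two programs and apply Lemma 5.
> 2. Set $t=\sqrt{3b\,\mathcal C/((2L+3)\mathcal H)}$ and $\tau=t+3b$.
> 3. Start at $o$ with $\ell(o)=0$ and offsets drawn from $p$.
> 4. Run the clock controller with rates (3) until $\ell(o)=\tau$.
> 5. For each missing sample, make a round trip from $o$ that executes its row, using shortest-path policies.

## 5 Proof Overview

### 5.1 Invariant Law

The central statement holds for a general density.

**Proposition 6.** *Let $p$ be a Lipschitz probability density on $\mathbb R^U$ with $\mathcal B=\{p>0\}$ convex. Let $z:\mathcal B\to\mathbb R^K_{\ge0}$ be measurable with $\int p|z|<\infty$. Suppose that, almost everywhere,*
$$(\operatorname{div}z)(u)=-\frac{\partial\ln p}{\partial\xi(u)}\quad(u\in U),\qquad(\operatorname{div}z)(s)=0\quad(s\notin W).\tag{4}$$
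*Start the clock controller at $o$, with $\ell(o)=0$ and $\xi\sim p$, and fix $\tau>0$. Almost surely, $\ell(o)$ reaches $\tau$ and the offsets stay in $\mathcal B$. At that moment they again have density $p$. The number $N_i$ of executions of row $i$ satisfies*
$$\mathbb EN_i\le\tau\int p\,z_i.$$

Condition (4) is unaffected by adding a balanced flow to $z$. The sampling flow $y^q$ therefore leaves the law of the offsets unchanged, however noisy it is. This explains the leading constant one in Theorem 1.

### 5.2 Interaction Bound

**Lemma 7 (Control cost).** *The density (2) and rates (3) satisfy the hypotheses of Proposition 6, and*
$$\int p|z|\le\mathcal C/t+(2L+2)\mathcal H.$$

The offsets begin and end in $(-b,b)^U$. Hence every clock advances by more than $\tau-2b=t+b$, which leaves few samples missing.

**Lemma 8 (Shortfall).** *The expected number of samples missing after step 4 is at most $\tau/2$.*

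Each round trip in step 5 has expected length at most $2\mathcal H$ (Appendix A). The expected total is therefore at most
$$(t+3b)\left(\frac{\mathcal C}t+(2L+3)\mathcal H\right)=\left(\sqrt{\mathcal C}+\sqrt{3b(2L+3)\mathcal H}\right)^2.$$
Since $2L+3\le11\ln(2k)$ and $3\cdot64\cdot11<46^2$, this proves the upper bound in Theorem 1. Appendix A proves its lower bound.

## 6 Lower Bound

Take a complete $4$-ary tree of height $h$, with $o$ attached above its top node. Split the children of each internal node into two pairs, and number the members of each pair $1,2$.

At an internal node, action $a\in\{1,2\}$ moves to the parent with probability $1/5$. It moves to member $a$ of each pair with probability $2/5$. Thus chance selects the pair and the agent selects the member. A leaf has one action, leading to its parent. The state $o$ has one action, leading to the top node. Request $n$ samples from each leaf.

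The choice of member creates a drift toward any single leaf, so $\mathcal H$ is proportional to the size of the tree. It cannot correct an imbalance between the two pairs. If each child needs $m$ entries, the unluckier pair forces about $m+\sqrt m$ entries into the parent. The square root of the requirement therefore grows by a constant at every level. Appendix C proves this recursion for all strategies.

## 7 Discussion and Conclusion

The flow price gives the first-order cost of a request, and the Held–Karp value controls the remainder. The worst-case conversion is sharp up to an absolute constant. Our lower bound concerns these relaxations; it does not rule out a better approximation by other methods.

Theorem 1 bounds an expectation and assumes a known kernel. It does not improve Wang's worst-case startup for unknown kernels. No polylogarithmic guarantee of this kind holds for all unknown kernels. Suppose one hidden action among $A$ leaves the start state with probability $1/A$, and the others stay. An informed agent leaves in $A$ expected steps. Averaged over the hidden action, an uninformed agent leaves within $n$ steps with probability at most $n/A^2$.

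Theorem 4 shows that a known balanced flow and local control can partly replace the model. Whether its factor $\sqrt R$ can be made polylogarithmic remains open.

## A Additional Preliminaries

**Expected counts.** Run any strategy until a stopping time of finite mean. Counting arrivals and departures shows that the divergence of its expected row counts is its initial law minus its final law.

In particular, a tour from $o$ to $o$ has a balanced vector $\bar y$ of expected counts. If it visits $u$ with probability $\lambda$, its expected counts after the first such visit form a flow $x$ with
$$x\le\bar y,\qquad\operatorname{div}x=\lambda(\delta_u-\delta_o).\tag{5}$$
A tour that fulfils $q$ has $\bar y\ge q$, and $\lambda=1$ for every $u\in U$. It is feasible for both programs, so $T_P(q)\ge\max\{\mathcal C,\mathcal H\}$. Applying this to $k$ separate round trips gives $\mathcal H\le k(2D+1)$.

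**Round trips.** Let $g_v(s)$ be the least expected time to reach $v$ from $s$. Then $g_v(s_j)-P_jg_v\le1$ for every row $j$. Sum this against $x^u$ with $v=o$, and against $y-x^u$ with $v=u$. This gives $g_o(u)+g_u(o)\le\mathcal H$.

The numbers $1+P_jg_o-g_o(s_j)$ are nonnegative, and their $y$-weighted sum is $\mathcal H$. For $i\in I$ we have $y_i\ge1$, so $1+P_ig_o\le g_o(s_i)+\mathcal H$. A round trip through row $i$ thus has expected length
$$g_{s_i}(o)+1+P_ig_o\le2\mathcal H.$$

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 5

**One round.** Fix a nonempty $V\subseteq U$. We claim that there are flows $f^u$ and probability vectors $\nu_u$ on $(V\cup\{o\})\setminus\{u\}$, for $u\in V$, such that
$$\operatorname{div}f^u=\delta_u-\nu_u,\qquad\sum_{u\in V}f^u\le2y.\tag{6}$$

Consider all vectors that dominate $\sum_uf^u$ for some family satisfying the divergence conditions. They form a nonempty upward-closed polyhedron in $\mathbb R^K_{\ge0}$. If it omits $2y$, separation gives row costs $c\ge0$ whose minimum over the polyhedron exceeds $2c\cdot y$. After a small increase we may assume $c>0$.

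Let $g(s)$ be the least expected cost of hitting $V\cup\{o\}$ from $s$. Let $g^u(s)$ be the least expected cost of hitting $(V\cup\{o\})\setminus\{u\}$, and put $r_u=g^u(u)>0$. The optimal policies for $g^u$, started at $u$, form an admissible family. Hence
$$\sum_ur_u>2c\cdot y.\tag{7}$$

Fix an optimal policy for $g$, and let $\omega_u(s)$ be the probability that it ends at $u$ when started from $s$. Then $\sum_u\omega_u\le1$. Following this policy and continuing from $u$ if necessary shows that $\phi_u=g^u-g$ satisfies
$$0\le\phi_u\le r_u\omega_u,\qquad\phi_u(u)=r_u,\qquad\phi_u(o)=0.$$

Put $\tilde c_i=c_i+P_ig-g(s_i)$. The Bellman inequalities give $\tilde c_i\ge0$ and $\phi_u(s_i)-P_i\phi_u\le\tilde c_i$. By convexity of the square,
$$\phi_u(s_i)^2-P_i\phi_u^2\le2\phi_u(s_i)\big(\phi_u(s_i)-P_i\phi_u\big)\le2r_u\,\omega_u(s_i)\,\tilde c_i.$$
Sum against $x^u$. The left side becomes $r_u^2$, and $x^u\le y$, so
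$$r_u\le2\sum_iy_i\,\omega_u(s_i)\,\tilde c_i.$$
Summing over $u$ and using that $y$ is balanced gives $\sum_ur_u\le2\tilde c\cdot y=2c\cdot y$. This contradicts (7) and proves (6).

**Selecting a subset.** Put each element of $V$ in a set $Q$ independently with probability $1/2$. Since $\nu_u(u)=0$,
$$\mathbb E\sum_{u\in Q}\big(\tfrac34-\nu_u(Q)\big)\ge\big(\tfrac38-\tfrac14\big)|V|=\tfrac18|V|.$$
Fix a set $Q$ attaining this bound, and let $F=\{u\in Q:\nu_u(Q)<3/4\}$. Then $|F|\ge|V|/6$, and $\nu_u(F)\le3/4$ for every $u\in F$.

**Iteration.** Start with $V=U$. Keep $f^u$ and $\nu_u$ for $u\in F$, remove $F$ from $V$, and repeat. This partitions $U$ into $F_1,\dots,F_L$, where $L\le1+\log_{6/5}k\le1+5.5\ln k$. Each round contributes at most $2y$ to $\sum_uf^u$.

From $F_j$, the chain never moves to an earlier set, and each step leaves $F_j$ with probability at least $1/4$. It therefore makes at most four expected visits to each $F_j$, from any start. Both bounds on $G$ follow. ∎

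### B.2 Proof of Proposition 6

Let $\Omega$ be the open convex set of clock vectors with $0<\ell(o)<\tau$ and offsets in $\mathcal B$. On $\Omega$, define
$$\rho(\ell)=p(\xi),\qquad m_i=\rho z_i,\qquad a_s=\sum_im_iP_i(s),\qquad e_s=\sum_{i:s_i=s}m_i.$$
These are candidate densities for waiting, executing row $i$, arriving at $s$, and leaving $s$. Condition (4) gives, almost everywhere,
$$\frac{\partial\rho}{\partial\ell(u)}=a_u-e_u\quad(u\in W),\qquad a_s=e_s\quad(s\notin W).\tag{8}$$
The case $u=o$ follows from the others, because both sides sum to zero over $W$.

Provisionally kill the controller if its offsets leave $\mathcal B$, if it waits forever, or if it reaches a state outside $W$ at which all rates vanish. Record each execution as a pair $(i,\ell)$. Let $M_n$ be the sub-probability law of the $n$th record, and let $\mathsf K$ be the kernel from one record to the next. Let $M$ have density $m_i(\ell)$. We show that
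$$M_1+M\mathsf K=M.\tag{9}$$

At $s\notin W$, arrivals of density $a_s=e_s$ split in proportion to $z_i$. They produce executions of density $m_i$, as required.

Fix $u\in W$ and a line parallel to the coordinate $\ell(u)$ that meets $\Omega$, in an interval $(\alpha,\beta)$. On almost every such line, the total hazard $\lambda=e_u/\rho$ is locally integrable, and (8) reads $\rho'+\lambda\rho=a_u$. Integrating gives
$$\rho(r)=\rho(\alpha+)\,e^{-\int_\alpha^r\lambda}+\int_\alpha^ra_u(v)\,e^{-\int_v^r\lambda}\,dv.\tag{10}$$
A Lipschitz density vanishes at infinity and on the boundary of $\mathcal B$. So $\rho(\alpha+)=0$ unless $u=o$ and $\alpha=0$, in which case it equals the initial density.

The first term in (10) is therefore the initial mass still waiting at $r$. The second is the arriving mass still waiting there. Together they execute row $i$ with density $\rho z_i=m_i$. This proves (9).

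By induction, $\sum_{j\le n}M_j\le M$ for every $n$. Hence
$$\mathbb EN_i\le\int_\Omega m_i=\tau\int p\,z_i<\infty.$$
The actual arrival density at $s$ is consequently at most $a_s$. By (10), the actual waiting density is at most $\rho$.

It remains to exclude killing. Outside $W$, arrivals where $e_s=0$ have zero mass, since $a_s=e_s$. Along a line, the mass that waits until the endpoint $\beta$ is at most $\rho(\beta-)$. This is zero unless $u=o$ and $\beta=\tau$.

There are finitely many executions almost surely, so the controller must reach $\ell(o)=\tau$. Its final offsets have total mass one and density at most $p$. That density must equal $p$. ∎

### B.3 Proof of Lemma 7

Under $p_0$, the variables $\Delta_v$ are independent standard Laplace variables, and $\xi(u)=\sum_vG(u,v)\Delta_v$. For $|\lambda|\le1/2$,
$$\mathbb Ee^{\lambda\Delta_v}=(1-\lambda^2)^{-1}\le e^{2\lambda^2}.\tag{11}$$
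Lemma 5 gives $G(u,v)/8\le1/2$ and $\sum_vG(u,v)^2\le16L$. Therefore $\mathbb E_{p_0}e^{\pm\xi(u)/8}\le e^{L/2}$. Sum over the at most $2k$ signed coordinates and apply Jensen's inequality:
$$\mathbb E_{p_0}\|\xi\|_\infty\le8\ln(2k)+4L\le32\ln(2k)=b/2.$$
It follows that $Z\ge b/2\ge1$.

The density $p$ is Lipschitz and is positive exactly on $(-b,b)^U$. With $v$ as in Section 4.2,
$$\operatorname{div}z=\sum_u\operatorname{sgn}(\Delta_u)(\delta_u-\nu_u)+\frac{\operatorname{sgn}(\xi(v))(\delta_v-\delta_o)}{b-\|\xi\|_\infty}.$$
This vector vanishes outside $W$. Its coordinates in $U$ are those of $-\nabla\ln p$ almost everywhere, so (4) holds.

Since $p$ is even, the signed sum in (3) has mean zero. The last term in (3) has mean mass at most $\mathcal H/Z\le\mathcal H$. The remaining terms have mass $\mathcal C/t+(2L+1)\mathcal H$. ∎

### B.4 Proof of Lemma 8

For $i\in I$, we have $z_i\ge q_i/t+1$. Generate this constant part of the hazard by a Poisson process indexed by the elapsed time on the clock of $s_i$. That clock advances by more than $t+b$. Thus $N_i$ is at least a Poisson variable $\Pi_i$ of mean $(q_i/t+1)(t+b)$.

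Put $\theta=\ln(1+b/t)$. Then $1-e^{-\theta}=b/(t+b)\le\theta\le b/t$, and
$$\mathbb E(q_i-N_i)_+\le\frac{\mathbb Ee^{\theta(q_i-\Pi_i)}}{\theta}=\frac{e^{\theta q_i-q_ib/t-b}}{\theta}\le e^{-b}\,\frac{t+b}{b}.$$
Sum over $I$, using $ke^{-b}\le1/2$ and $b\ge1$. ∎

### B.5 Proof of Corollary 3

**Upper bound.** Wang (2026, Appendix A.1) shows that there is a balanced flow $w>0$ of mass one such that $\sum_ix_i/w_i\le K$ for every balanced flow $x$ of mass one. Put $M=8K\epsilon^{-2}\ln(2K/\delta)$ and $q_i=\lceil Mw_i\rceil$. Since $q\le Mw+y$, we have $\mathcal C\le M+\mathcal H$. Theorem 1 gives the stated time.

Let $\hat r_i$ be the mean of the first $q_i$ rewards of row $i$. With probability at least $1-\delta$, every row satisfies $|\hat r_i-r_i|^2\le2\ln(2K/\delta)/q_i$. By Cauchy–Schwarz, $|x\cdot(\hat r-r)|\le\epsilon/2$ for every balanced $x$ of mass one. The gain of any stationary policy, from any state, equals $x\cdot r$ for such an $x$. A deterministic stationary policy that is optimal for $\hat r$ from every state is therefore $\epsilon$-optimal for $r$.

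**Lower bound.** Fix a row $i$, and replace $r_i$ by $B$ or by $-B$. For large $B$, an $\epsilon$-optimal policy must use $i$ with positive frequency in the first model and with zero frequency in the second. This holds because there are finitely many deterministic stationary policies, some use $i$ with positive frequency, and some avoid it.

Transcripts that avoid $i$ have the same probabilities in these two models and in the original one. Each such output is wrong in at least one modified model. Hence the learner executes $i$ with probability at least $1-2\delta\ge1/2$.

Append a return to $o$, and let $\bar y$ be the expected counts, which we may assume finite. By (5), $2\bar y$ is feasible for (1). Thus $|\bar y|\ge\mathcal H/2$, and the return accounts for at most $D$. ∎

### B.6 Proof of Theorem 4

Subdivide each arc of the transition graph by a new node, visited virtually after the executed action is observed. Give every node a clock, initially zero. Call the $2SA$ half-arcs *links*. For a link $j$ from $u$ to $v$, draw an independent standard Laplace variable $\zeta_j$, and put
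$$\eta_j=\zeta_j+\ell(u)-\ell(v),\qquad\sigma_j=\operatorname{sgn}\eta_j.$$
At a new node, leave along its link $j$ at rate $2/\gamma+\sigma_j$. At an original state, index the outgoing links by actions, let $\bar\sigma$ be their mean sign, and use the rates
$$z_a=2/\gamma+\bar\sigma+(\sigma_a-\bar\sigma)/\gamma\ \ge0.$$
The rule uses only observed information, and each $\zeta_j$ can be drawn when first needed.

After the action noise, the flow along every link $j$ is $2/\gamma+\sigma_j$. The constant part is balanced, because each node has equal in-degree and out-degree.

Fix a spanning tree. Write $\zeta_j=\zeta^0_j+\xi(u)-\xi(v)$ uniquely, with $\zeta^0$ vanishing on the tree and $\xi(o)=0$. Given $\zeta^0$, the density of $\xi$ is proportional to
$$\exp\Big(-\sum_{j=(u,v)}\big|\zeta^0_j+\xi(u)-\xi(v)\big|\Big).$$
Our rule is a clock controller with these initial offsets, and its rates satisfy (4). Apply Proposition 6 and then average over $\zeta^0$. When $\ell(o)=\tau$, the vector $\eta$ has the same law as $\zeta$. The signs have mean zero, so the expected number of physical steps is at most $2SA\tau/\gamma$.

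Let $\theta^u$ be the unit electrical flow from a node $u$ to $o$ in the subdivided graph. Then $|\theta^u_j|\le1$, $\sum_j(\theta^u_j)^2\le2R+1$, and
$$\ell(u)-\tau=\theta^u\cdot\eta-\theta^u\cdot\zeta.$$
By (11) and a union bound, with probability at least $19/20$ both products are $O(\sqrt{R\log(SA)}+\log(SA))$ for all $u$. Take $\tau$ to be a sufficiently large constant multiple of this quantity. Every clock is then positive, so every arc has been traversed. Markov's inequality bounds the number of steps with probability at least $19/20$. ∎

## C Proof of the Lower Bound

**The two programs.** Let $y^0$ equal $5/2$ on each internal row and $1$ on all other rows. It crosses every edge once in each direction, so it is balanced. Its mass is $V=2(S-1)$.

In any balanced flow, the upward and downward flows across an edge agree. At each internal node, the downward outflow is four times the upward outflow. A balanced flow with value $a$ on the row of $o$ therefore has mass $aV$ and total leaf flow $4^ha$. Consequently $\mathcal C=nV$ and $\mathcal H\ge V$.

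Fix a leaf $u$, and define a flow $f\le2y^0$ as follows.

- Put $2$ on the row of $o$ and $1$ on the row of $u$.
- At each internal ancestor of $u$, put $5$ on the action that points toward $u$.
- That action also sends flow $2$ to one child off the path. Use $2y^0$ on the subtree of that child.

Each edge of the path carries $2$ downward and $1$ upward. Every other edge has zero net flow. Thus $x^u=2y^0-f$ has divergence $\delta_u-\delta_o$, and $\mathcal H\le2V$.

**A bound valid for every strategy.** Give each internal node three independent Poisson processes of rates $1,2,2$, labelled "up", "pair 1" and "pair 2". Successive departures from the node read the labels of the merged process in order. The action only selects the member of the pair. This reproduces the MDP.

Define $Y_v=n$ at each leaf. At an internal node $v$, let $B_j$ be the sum of $Y$ over the two members of pair $j$. Let $\sigma_j$ be the time of the $B_j$-th point labelled "pair $j$". Define $Y_v$ as one plus the number of "up" points before $\max\{\sigma_1,\sigma_2\}$. These variables do not depend on the strategy.

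Every tour that fulfils the request enters $v$ from its parent at least $Y_v$ times. This is clear at a leaf. At an internal node, induction shows that the tour moves to pair $j$ at least $B_j$ times. It therefore reads every point up to $\max\{\sigma_1,\sigma_2\}$, and one later "up" point in order to return. Entries from the parent equal exits to it, which proves the claim.

**The recursion.** Let $m_l=\mathbb EY_v$ at height $l$. Consider a node at height $l+1$, and write $m=m_l\ge1$. The variables $\sigma_1,\sigma_2$ are independent, identically distributed, have mean $m$, and are independent of the "up" process. With $e=\mathbb E|\sigma_1-m|$,
$$m_{l+1}=1+\mathbb E\max\{\sigma_1,\sigma_2\}=1+m+\tfrac12\mathbb E|\sigma_1-\sigma_2|\ge1+m+\tfrac12e.\tag{12}$$

Write $B=B_1\ge1$. Given $B$, the variable $\sigma_1$ is Gamma distributed with mean $B/2$, variance $B/4$, and fourth central moment at most $9(B/4)^2$. Hölder's inequality gives
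$$\mathbb E\big[\,|\sigma_1-B/2|\ \big|\ B\,\big]\ge\sqrt B/6.$$
Conditional Jensen gives $\mathbb E|B/2-m|\le e$. The triangle inequality then yields $\mathbb E\sqrt B\le12e$. Hence
$$\sqrt{2m}\le\mathbb E\sqrt B+\frac{\mathbb E|B-2m|}{\sqrt{2m}}\le14e,$$
so $e\ge\sqrt m/10$. By (12), $\sqrt{m_{l+1}}\ge\sqrt{m_l}+1/40$. Therefore $\sqrt{m_h}\ge\sqrt n+h/40$.

**Conclusion.** A tour of finite expected length has balanced expected counts, with value at least $m_h$ on the row of $o$. Its expected length is thus at least $m_hV$, and
$$\sqrt{T_P(q)}\ge\sqrt{nV}+\frac h{40}\sqrt V\ge\sqrt{\mathcal C}+\frac{\ln(2k)}{120}\sqrt{\mathcal H}.$$
The last step uses $\mathcal H\le2V$ and $\ln(2k)\le3h\ln2$. This proves Theorem 2. ∎

## D Computational Complexity

The two relaxations and each instance of (6) are linear programs of polynomial size. The data of (6) are only $P$, $y$ and the current target set, so bit lengths do not grow from round to round. The method of conditional expectations finds $Q$. A matrix inversion gives $G$, and further linear programs give the shortest-path policies.

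To draw the initial offsets, sample independent Laplace variables $\Delta$, put $\xi=G\Delta$, and accept with probability $(1-\|\xi\|_\infty/b)_+$. The acceptance probability is $Z/b\ge1/2$.

While one clock advances, each $\Delta_u$ is affine in the elapsed time, and $\|\xi\|_\infty$ is piecewise affine with $O(k)$ pieces. On each of $O(k)$ intervals, every hazard is a constant plus a constant divided by an affine function. Both parts can be sampled by explicit inversion. A decision therefore uses polynomially many uniform random variables, arithmetic operations, logarithms and exponentials. We count these execution steps in exact real arithmetic.
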